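\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,mathtools,booktabs,xspace}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\tcbuselibrary{breakable,skins}
\newtcolorbox{pbox}{breakable,enhanced,colback=white,colframe=black,arc=0mm,
  boxrule=0.2mm,left=0mm,right=0mm,top=0mm,bottom=0mm}
\newtcolorbox{examplebox}{breakable,enhanced,colback=red!10,colframe=red!10,
  left=0mm,right=0mm,top=0mm,bottom=0mm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\trim}{\textsc{TrimLedger}\xspace}
\newcommand{\onli}{\textsc{OnliLedger}\xspace}
\newcommand{\head}[1]{\textbf{\underline{#1}}:}
\newcommand{\E}{\mathbb{E}}
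\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rec}{\mathrm{rec}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\resgap}{\Delta_{\mathrm{res}}}
\newcommand{\lammax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\textsc{TrimLedger}: Minimax Regret For Budgeted Approximate Nearest Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A graph index that serves a stream of nearest neighbor queries under a budget must learn where search effort buys recall. Recall is visible only through audits, which draw on the same budget. Mittal, Li, Koudas and Das recently bounded the regret of this problem by $T\resgap+2T\bar\omega+\widetilde O(\kappa\,\psi_{\min}^{-1/3}T^{2/3})$. Here $\resgap$ is the recall lost by pricing queries in groups, $\bar\omega$ is the miss rate of the deepest search, $\kappa$ is the cost of an audit relative to the spare budget per query, and $\psi_{\min}$ is the share of the rarest group.
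\newline\indent We give a policy, \trim, with regret $T\Gamma+O\big((\kappa KL\Gamma)^{1/3}T^{2/3}+\sqrt{\kappa KLT}\big)$, where $\Gamma=\resgap+\bar\omega$, $K\le1/\psi_{\min}$ is an effective number of groups, and $L$ is logarithmic in the number of search depths. The $T^{2/3}$ term thus vanishes with the gap $\Gamma$, and the regret is $(1+\epsilon)T\Gamma+O(\sqrt{\kappa KLT/\epsilon})$ for all $\epsilon\in(0,1]$ at once. The policy is told neither the gap nor the shares, keeps the budget on every prefix of the stream, and can also compete with rules that read a running search. Lower bounds on an explicit Euclidean index show that, for a fixed number of depths, both overhead terms are optimal up to constant factors, and that neither linear term admits a smaller coefficient.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Graph indexes such as \textsc{HNSW}~\cite{hnsw} answer an approximate nearest neighbor (ANN) query by a best-first walk. A wider beam, called a higher \underline{\textbf{price}}, finds more of the true neighbors and consumes more distance computations. When a whole stream shares one \underline{\textbf{budget}}, the index should go deep only where depth pays. It can see what a search costs, but to see the recall it has to \underline{\textbf{audit}} the query by searching it at the top price.

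\head{Overview Of The Known Bound} the \textsc{Ledger} framework of Mittal, Li, Koudas and Das~\cite{ledger} introduced this problem. It groups queries of similar hardness into \emph{balls} and prices each query by its ball. On $T$ i.i.d.\ queries, its online policy \onli has regret at most
\begin{equation}\label{eq:old}
T\resgap+2T\bar\omega+\widetilde O\big((1+\kappa)\,\psi_{\min}^{-1/3}\,T^{2/3}\big)
\end{equation}
against the best prices in hindsight~\cite[Theorem~2 and Corollary~1]{ledger}. Section~\ref{sec:model} defines the symbols. The linear terms are the \emph{approximation loss} and the last term is the \emph{learning overhead}. We know of no better bound for this problem, and of no lower bound.

\head{The Case For A Joint Bound} in~\eqref{eq:old} the two kinds of loss are unrelated, so perfect balls still pay $T^{2/3}$. We show that one controls the other. If ball prices are nearly as good as per-query prices, then the queries of a ball mostly agree on the right price, and few audits are needed to find it. This changes how finely queries should be grouped.

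\begin{examplebox}
\begin{example}[Refining The Balls]
Fix $\kappa$ and the price list, and suppose that $K$ equally likely balls in a $d$-dimensional feature space leave a gap $\resgap+\bar\omega$ of order $K^{-1/d}$. With its best $K$, bound~\eqref{eq:old} gives total regret $\widetilde O(T^{(d+2)/(d+3)})$. Ours gives $O(T^{(d+1)/(d+2)})$. If a fixed set of balls leaves no gap, the two rates are $T^{2/3}$ and $\sqrt T$.
\end{example}
\end{examplebox}

\head{Our Approach} like \onli, \trim turns cost into recall units through a \emph{tariff}. It keeps no recall tables, and learns the price of each ball by exponential weights. Two devices give the new rate. \underline{First}, it forecasts recall from the observed cost, and uses audits only to correct the forecast. A duality argument bounds the squared forecast error by the policy's own regret. \underline{Second}, it \emph{trims} its price distribution by sending the most expensive draws to the base price. The cost this saves pays for the variance of the cost estimates. Our contributions are as follows.

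\textbf{\underline{First}}, we prove the regret bound in Table~\ref{tab:results} (Theorem~\ref{thm:main}). It scales the $T^{2/3}$ term by the cube root of the gap, lowers $\kappa$ to $\kappa^{1/3}$ in that term, replaces $1/\psi_{\min}$ by $K$, removes every logarithm of $T$, and halves the coefficient of $\bar\omega$.
\newline\indent\textbf{\underline{Second}}, the bound holds for any finite menu of stopping rules. These may read the state of the walk, and so can push the gap below $\resgap$. The horizon need not be known (Corollary~\ref{cor:sqrt}).
\newline\indent\textbf{\underline{Third}}, we prove matching lower bounds for all policies (Section~\ref{sec:lower}).

\begin{table}[t]
\centering\footnotesize\setlength{\tabcolsep}{3pt}
\caption{Regret With $G$ Prices, Where $\Gamma=\resgap+\bar\omega$ And $L=1+\ln G$. The Lower Bound Has $G=3$ And $\bar\omega=0$}\label{tab:results}
\begin{tabular}{@{}lll@{}}
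\toprule
 & approximation & learning overhead\\
\midrule
\onli~\cite{ledger} & $T\Gamma+T\bar\omega$ & $\widetilde O(\kappa\,\psi_{\min}^{-1/3}T^{2/3})$\\
Theorem~\ref{thm:main} & $T\Gamma$ & $O((\kappa KL\Gamma)^{1/3}T^{2/3}+\sqrt{\kappa KLT})$\\
Theorem~\ref{thm:lower} & $T\Gamma$ & $\Omega((\kappa K\Gamma)^{1/3}T^{2/3}+\sqrt{\kappa KT})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Data Model And Problem Statement}\label{sec:model}

\head{Inputs} we use the model of~\cite{ledger}. Fix $k$ and prices $p_1<\dots<p_G$. The sets of vectors that the walk of a query $q$ scores at these prices are nested. Its answer $\mathcal N_j(q)$ at $p_j$ consists of the $k$ nearest scored vectors, and $\mathcal N^*(q)$ is the exact answer. One fixed order breaks all ties. The recall is $\Rec_j(q)=|\mathcal N_j(q)\cap\mathcal N^*(q)|/k$. Serving $q$ at $p_j$ spends $s_j(q)\ge0$, upper layer descent included, and $s_j(q)$ is nondecreasing in $j$.

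The queries $q_1,\dots,q_T$ are i.i.d. Each falls in one of finitely many fixed balls $c(q)$, with shares $\psi_c=\Prob[c(q)=c]$ and least positive share $\psi_{\min}$. The \emph{miss rate} and the \emph{effective number of balls} are
\[
\bar\omega=\E[1-\Rec_G(q)],\qquad K=\Big(\sum\nolimits_c\sqrt{\psi_c}\Big)^2 .
\]
By Cauchy--Schwarz, $K$ is at most the number of balls of positive share. Hence $1\le K\le1/\psi_{\min}$.

A \emph{policy} sees the ball of the current query and runs its walk to $p_1$. It may then resume the walk one price at a time, and it answers at the last completed price. It observes the \emph{record} of the walk: which vectors were scored, their distances, and the spend. It has no other access to the query, and only searches are charged.

\begin{pbox}
\begin{assumption}[Feasible Budget]\label{asm}
The budget per query $b$ satisfies $s_1(q)\le b\le\bar c$, where $\bar c$ is a known bound on every $s_G(q)$. The residual rate $\rho=b-\E[s_1(q)]$ is positive, and a number $\lammax\ge1/\rho$ is known. We write $\kappa=\lammax\bar c$.
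\end{assumption}
\end{pbox}

The hypotheses of~\eqref{eq:old} imply this assumption with the same $\kappa$, since they require $\lammax\ge1/(b-\bar f)$ for a bound $\bar f<b$ on $s_1$. We rescale the \emph{upgrade cost} and the \emph{income} of a query as
\[
y_j=\lammax(s_j-s_1),\qquad z=\lammax(b-s_1).
\]
Then $0=y_1\le\dots\le y_G\le\kappa$, $0\le z\le\kappa$, and $\bar z=\E[z]\ge1$. In particular $\kappa\ge1$. An audit reveals the \emph{relative recall} $r_j=|\mathcal N_j\cap\mathcal N_G|/k$ for every $j$.

\begin{pbox}
\begin{lemma}[Relative Recall]\label{lem:rel}
The sequence $r_j$ is nondecreasing, and $\Rec_j\le r_j\le\Rec_j+(1-\Rec_G)$.
\end{lemma}
\end{pbox}
\begin{proof}
Once a vector of $\mathcal N_G$ or of $\mathcal N^*$ has been scored, it lies in every later answer. This gives monotonicity and $\mathcal N_j\cap\mathcal N^*\subseteq\mathcal N_j\cap\mathcal N_G$. The remaining elements of the larger set lie in $\mathcal N_G\setminus\mathcal N^*$, which has size $k(1-\Rec_G)$.
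\end{proof}

\begin{definition}[Menu And Gap]\label{def:gap}
A \emph{rule} $\pi$ decides at each price, from the record so far, whether to continue. It stops $q$ at index $\pi(q)$. A \emph{menu} $\Pi$ is a finite set of deterministic rules that contains the base rule $\pi\equiv1$. We set $L=1+\ln|\Pi|$.

Let $V$ be the supremum of $\E[\Rec_J(q)]$ over randomized choices of $J$ from $q$ with $\E[y_J]\le\bar z$. Let $V_\Pi$ be the maximum under the same constraint when $J=\pi(q)$ and $\pi$ is drawn from a distribution $\nu_{c(q)}$ on $\Pi$ that depends only on the ball. The \emph{gap} is
\[
\Gamma=(V-V_\Pi)+\bar\omega\in[0,1].
\]
\end{definition}

The \emph{price menu} consists of the $G$ constant rules. For it, $V-V_\Pi$ is the resolution gap $\resgap$ of~\cite{ledger}. Adding rules can only lower the gap. For instance, take one ball, two prices, equal upgrade costs, and a budget that upgrades half of the queries. Suppose that half of the queries gain recall $1$, the rest gain nothing, and the record at $p_1$ tells them apart. Then $\resgap=1/4$, while one more rule gives $V_\Pi=V$.

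\begin{pbox}
\begin{problem}[Online \textsc{Ledger} Problem~\cite{ledger}]
Let $\OPT$ be the best total recall of the realized stream over all price assignments that spend at most $bT$. Find a policy, serving $q_t$ at index $J_t$, that spends at most $bT$ on every stream and minimizes
\[
\Reg=\E[\OPT]-\E\sum\nolimits_{t\le T}\Rec_{J_t}(q_t).
\]
\end{problem}
\end{pbox}

Note that $\E[\OPT]\le TV$. Indeed, the hindsight price of a uniformly chosen query of the stream is a feasible randomized choice in Definition~\ref{def:gap}.

\section{The \textsc{TrimLedger} Framework}\label{sec:framework}

\head{Overview} one global tariff keeps the budget (Section~\ref{sub:tariff}). Each ball runs its own learner (Section~\ref{sub:blocks}), which estimates the cost of every rule (Section~\ref{sub:trim}) and its recall (Section~\ref{sub:forecast}), and sets its own audit rate (Section~\ref{sub:update}). We drop the index $t$ when a single query is under discussion.

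\subsection{The Balance And The Tariff}\label{sub:tariff}

The \emph{balance} $W_t$ is $b(t-1)$ minus the spend of the first $t-1$ queries. With $\alpha=\min\{1,\sqrt{\kappa/T}\}$, the tariff is
\begin{equation}\label{eq:tariff}
\lambda_t=\exp\big(\alpha(1-W_t/\bar c)\big).
\end{equation}
Query $q_t$ is \emph{open} if $W_t\ge\bar c$, that is, if $\lambda_t\le1$. Every other query is served at $p_1$. Put $\gamma=(1-\alpha)/(1+\alpha)\ge1-2\alpha$.

\begin{pbox}
\begin{proposition}[Budget]\label{prop:budget}
However open queries are served, on every stream and for every $n$, the first $n$ queries spend at most $bn$, and
\[
\sum\nolimits_{t\le n}\lambda_t(\gamma z_t-y_{t,J_t})\le2\kappa/\alpha .
\]
\end{proposition}
\end{pbox}
\begin{proof}
An open query spends at most $\bar c\le W_t$, and any other spends at most $b$. So the balance is never negative. Next, $\lambda_{t+1}=\lambda_te^{\xi}$ with $\xi=\alpha(y_J-z)/\kappa\in[-1,1]$. Since $e^\xi\le1+\xi+\xi^2$ and $(y_J-z)^2\le\kappa(y_J+z)$,
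\[
\tfrac{\kappa}{\alpha}(\lambda_{t+1}-\lambda_t)\le(1+\alpha)\lambda_t(y_J-\gamma z).
\]
Sum over $t$, and use $\lambda_{n+1}>0$ and $\lambda_1=e^\alpha\le2(1+\alpha)$.
\end{proof}

\subsection{Blocks And Weights}\label{sub:blocks}

The open queries of each ball fill consecutive \emph{blocks} of capacities $1,2,4,\dots$ For a block of capacity $N$, let
\[
\tau=\sqrt{\kappa L/N},\qquad Z=\tau N=\kappa L/\tau .
\]
A block with $\tau>1/7$ serves all its queries at $p_1$. The other blocks are \emph{active}. An active block keeps a cumulative loss $C(\pi)$ for every rule, a forecast vector $v$, and a level $u$. They start at $C=0$, $v=0$ and $u=1$, and $u$ never decreases. The audit rate, the learning rate and the weights are
\begin{equation}\label{eq:rates}
\theta=\frac{\tau u}{\kappa},\qquad\eta=\frac{\tau}{25\kappa u},\qquad w(\pi)\propto e^{-\eta C(\pi)} .
\end{equation}
Lemma~\ref{lem:rate} below shows that $\theta\le1/2$. For the current query, let $w_j$ be the total weight of the rules with $\pi(q)=j$, and let $S_j=\sum_{i\ge j}w_i$. The value $S_j$ is known once the walk has reached $p_{j-1}$. For a sequence $F$ we write $\ip wF=\sum_jw_jF_j$, with squares taken entrywise.

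\subsection{Trimming The Expensive Tail}\label{sub:trim}

The learner draws $U$ uniformly from $(0,1)$ and, independently, an audit coin $a\sim\mathrm{Bernoulli}(\theta)$. The \emph{trimmed index} is
\[
I=\begin{cases}1&\text{if }U\le\tau,\\ \max\{j:S_j\ge U\}&\text{otherwise.}\end{cases}
\]
The query is served at $J=G$ if $a=1$, and at $J=I$ if $a=0$. We write $\E_t$ and $\Prob_t$ for expectation and probability over $(U,a)$, given the past and $q_t$. For $j\ge2$ we have $\Prob_t[I\ge j]=(S_j-\tau)_+$. The cost estimate is
\begin{equation}\label{eq:yhat}
\hat y_j=\sum_{i=2}^{\min\{j,I\}}\frac{y_i-y_{i-1}}{S_i-\tau/2}.
\end{equation}
Its second moment can be of order $\kappa^2$. Part~(c) below shows that trimming pays for it, which is how we obtain the right power of $\kappa$.

\begin{pbox}
\begin{lemma}[Trimming]\label{lem:trim}
(a) If $0\le F_j\le F_{\max}$ for all $j$, then $\ip wF\le\E_t[F_I]+\tau F_{\max}$. (b) $\E_t[\hat y_j]\le y_j$ for all $j$. (c) For every outcome, $\ip{w}{\hat y-3\eta\hat y^2}\ge y_I$.
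\end{lemma}
\end{pbox}
\begin{proof}
(a) The index $\max\{j:S_j\ge U\}$ has law $(w_j)$, and it differs from $I$ only if $U\le\tau$.

(b) Put $\delta_i=y_i-y_{i-1}\ge0$ and $D_i=S_i-\tau/2$. Term $i$ of~\eqref{eq:yhat} can occur only if $S_i>\tau$, and it then occurs with probability $S_i-\tau\le D_i$.

(c) Let $i$ and $m$ range over $2,\dots,I$, where $D_i\ge S_i/2>0$. Then
\begin{align*}
\ip w{\hat y}&=\sum_i\frac{\delta_iS_i}{D_i}=y_I+\frac\tau2\sum_i\frac{\delta_i}{D_i},\\
\ip w{\hat y^2}&=\sum_{i,m}\frac{\delta_i\delta_mS_{\max\{i,m\}}}{D_iD_m}\le2\kappa\sum_i\frac{\delta_i}{D_i}.
\end{align*}
The last step uses $S_{\max\{i,m\}}\le S_m\le2D_m$ and $\sum_m\delta_m\le\kappa$. Finally, $6\eta\kappa\le\tau/2$ by~\eqref{eq:rates}.
\end{proof}

\subsection{Forecasting Recall From Cost}\label{sub:forecast}

The \emph{scale} of a cost $y\in[0,\kappa]$ is the least integer $m\ge0$ with $y\le2^m$. Let $x(y)$ be the vector, indexed by $0,\dots,\lceil\log_2\kappa\rceil$, that has entry $y/2^m$ at the scale $m$ of $y$ and is zero elsewhere. The forecast vector $v$ lies in $\mathcal V=\{v\ge0:\|v\|_1\le8\}$. The \emph{forecast}, the centered \emph{residual} and the \emph{forecast error} are
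\[
h_j=v^\top x(y_j),\quad g_j=r_j-h_j-\ip{w}{r-h},\quad f=\ip w{g^2}.
\]
Since $r_j-h_j\in[-8,1]$, we have $|g_j|\le9$ and $f\le81/4<21$. The forecast needs no audit. With
\[
Q_i=\Prob_t[J\ge i]=\theta+(1-\theta)(S_i-\tau)_+\qquad(i\ge2),
\]
we estimate it by
\[
\hat h_j=\sum_{i=2}^{\min\{j,J\}}\frac{h_i-h_{i-1}}{Q_i}.
\]

\begin{pbox}
\begin{lemma}[Forecast]\label{lem:forecast}
For all $j$, $\E_t[\hat h_j]=h_j$ and $|\hat h_j|\le16/\theta$. Moreover, $3\eta\,\E_t\ip w{\hat h^2}\le62\tau$.
\end{lemma}
\end{pbox}
\begin{proof}
The mean is $h_j$ because $h_1=0$. Each coordinate of $x(y)$ is unimodal in $y$ with values in $[0,1]$, and $y_i$ is nondecreasing. So the increments $\delta_i=h_i-h_{i-1}$ satisfy $\sum_i|\delta_i|\le2\|v\|_1\le16$. With $Q_i\ge\theta$, this gives the second claim. We also have $Q_i\ge(S_i-\tau)_+$ and $\kappa Q_i\ge\kappa\theta\ge\tau$, so $S_i\le2\kappa Q_i$. Therefore
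\[
\E_t\ip w{\hat h^2}=\sum_{i,m\ge2}\delta_i\delta_m\frac{S_{\max\{i,m\}}}{Q_{\min\{i,m\}}}\le16^2\cdot2\kappa .
\]
The last claim follows from $\eta\kappa\le\tau/25$.
\end{proof}

\subsection{The Updates And The Audit Rate}\label{sub:update}

After serving the query, the learner forms the loss estimate
\[
\hat\ell_j=\lambda\hat y_j-\hat h_j-\tfrac a\theta\,g_j
\]
and, using the old state on every right side, sets
\begin{equation}\label{eq:update}
\begin{aligned}
C^+(\pi)&=C(\pi)+\hat\ell_{\pi(q)},\\
v^+&=\mathrm{Proj}_{\mathcal V}\Big(v+\tfrac{a}{2u}\textstyle\sum_jw_jg_j\,x(y_j)\Big),\\
(u^+)^3&=u^3+af/(21Z\theta).
\end{aligned}
\end{equation}
Here $\mathrm{Proj}$ is the Euclidean projection. These updates use only observed data. If $a=1$, the whole walk is known. If $a=0$, then $\hat\ell_j$ is constant for $j\ge J$, so it does not matter where a rule that is still running would stop. Algorithm~\ref{alg} collects the steps. For the price menu it takes $O(G)$ arithmetic operations per query and one projection per audit.

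\begin{algorithm}[t]\small
\caption{\trim}\label{alg}
\begin{algorithmic}[1]
\Require menu $\Pi$, budget rate $b$, bounds $\bar c$ and $\lammax$, horizon $T$
\For{$t=1,\dots,T$}
\State walk $q_t$ to $p_1$; $J\gets1$; compute $\lambda_t$ \Comment{Eq.~\eqref{eq:tariff}}
\State \textbf{if} $\lambda_t\le1$: add $q_t$ to the first non-full block of $c(q_t)$
\If{$q_t$ joined an active block}
\State compute $\theta,\eta,w$; draw $U$ and $a$ \Comment{Eq.~\eqref{eq:rates}}
\While{$J<G$ and ($a=1$ or $\tau<U\le S_{J+1}$)}
\State $J\gets J+1$; resume the walk to $p_J$
\EndWhile
\State update $C,v,u$ of the block \Comment{Eq.~\eqref{eq:update}}
\EndIf
\State answer with $\mathcal N_J(q_t)$; $W_{t+1}\gets W_t+b-s_J(q_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{pbox}
\begin{lemma}[Audit Rate]\label{lem:rate}
Throughout an active block, $\theta\le1/2$ and $3\eta af/\theta^2\le11Z(u^+-u)$.
\end{lemma}
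\end{pbox}
\begin{proof}
Since $Z\theta=Lu$ and $f<21$, we have $(u^+)^3-u^3\le1/(Lu)\le1$. Thus $u^+\le2^{1/3}u$. By convexity of $\xi\mapsto\xi^{4/3}$,
\[
(u^+)^4-u^4\le\tfrac43u^+\big((u^+)^3-u^3\big)\le2/L .
\]
Hence $u^4\le1+2N/L\le3N/L$, and $\theta^4\le3\tau^2/\kappa^3\le3/49<1/16$. For the second claim, $\eta/\theta=1/(25u^2)$ gives
\[
\frac{3\eta af}{\theta^2}=\frac{63Z}{25}\cdot\frac{(u^+)^3-u^3}{u^2}\le\frac{63Z}{25}\cdot4(u^+-u),
\]
because $1+2^{1/3}+2^{2/3}<4$.
\end{proof}

\section{Guarantees}\label{sec:guarantees}

All constants hidden in $O(\cdot)$ in this section are absolute.

\begin{pbox}
\begin{theorem}[Regret]\label{thm:main}
Let the queries be i.i.d., let Assumption~\ref{asm} hold, and let $\Pi$ be any menu. For every $n\le T$, \trim spends at most $bn$ on the first $n$ queries of every stream, and
\[
\begin{aligned}
nV-\E\sum_{t\le n}\Rec_{J_t}(q_t)\le{}&n\Gamma+O\big((\kappa KL\Gamma)^{1/3}T^{2/3}\big)\\[-2mm]
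&+O\big(\sqrt{\kappa KLT}\big).
\end{aligned}
\]
In particular, the right side with $n=T$ bounds $\Reg$.
\end{theorem}
\end{pbox}

\begin{pbox}
\begin{corollary}[Square-Root Overhead]\label{cor:sqrt}
For all $\epsilon\in(0,1]$ simultaneously, $\Reg\le(1+\epsilon)T\Gamma+O(\sqrt{\kappa KLT/\epsilon})$. Both regret bounds can be attained without knowing $T$.
\end{corollary}
\end{pbox}
\begin{proof}
The middle term of Theorem~\ref{thm:main} is a constant times $(\epsilon T\Gamma)^{1/3}(\sqrt{\kappa KLT/\epsilon})^{2/3}$, so the weighted AM--GM inequality gives the first claim. For the second, restart the algorithm with horizons $1,2,4,\dots$ and add up the bounds. The overheads form geometric series, and the case $n<T$ of the theorem covers the unfinished run.
\end{proof}

For the price menu and $T\ge\kappa KL$, our overhead is at most $O((\kappa L/\psi_{\min})^{1/3}T^{2/3})$ whatever the gap, so it improves on~\eqref{eq:old}. For smaller $T$ both bounds are vacuous. Like~\eqref{eq:old}, ours takes no credit for audited training queries.

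The proof has three steps. We bound the overhead by the levels $u$, bound the levels by the regret, and solve the resulting inequality. Fix $n\le T$, and let $B$ range over the blocks that are nonempty after $n$ queries. Let $Z_B$ be the value of $Z$ for $B$, and let $u_B$ be its last level, with $u_B=1$ if $B$ is not active. Define
\[
X=\E\sum\nolimits_BZ_Bu_B,\qquad Y=4\sqrt{\kappa KLT}.
\]
The levels are bounded, so $X$ is finite. If ball $c$ receives $T_c$ queries, its nonempty blocks have capacities at most $T_c$. The square roots of these capacities sum to at most $4\sqrt{T_c}$. By Jensen's inequality,
\begin{equation}\label{eq:Z}
\E\sum\nolimits_BZ_B\le4\sqrt{\kappa L}\sum\nolimits_c\sqrt{\psi_cT}=Y.
\end{equation}

\subsection{The Levels Bound The Overhead}

For fixed distributions $\nu=(\nu_c)$ on $\Pi$, write $\ip\nu F=\sum_\pi\nu_{c(q)}(\pi)F_{\pi(q)}$. The \emph{tariffed regret} of query $q_t$ is
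\[
R_t=\ip{\nu}{r-\lambda y}-(r_J-\lambda y_J).
\]

\begin{pbox}
\begin{lemma}[Tariffed Regret]\label{lem:primal}
For every fixed $\nu$, the expected sum of $R_t$ over the open queries $t\le n$ is at most $100X$.
\end{lemma}
\end{pbox}
\begin{proof}
Always $R_t\le1$, so a block that is not active contributes at most $N\le7Z$. For an active block we use the standard potential of exponential weights~\cite{plg},
\[
\Phi(\eta,C)=-\frac1\eta\ln\Big(\frac1{|\Pi|}\sum\nolimits_\pi e^{-\eta C(\pi)}\Big).
\]
It starts at $0$ and is at most $\min_\pi C(\pi)+L/\eta$. By the power mean inequality it is nonincreasing in $\eta$.

Lemma~\ref{lem:forecast} gives $\eta\hat\ell_j\ge-25\eta/\theta\ge-1$, and $e^{-\xi}\le1-\xi+\xi^2$ for $\xi\ge-1$. So an update of $C$ changes $\Phi$ by
\[
-\tfrac1\eta\ln\ip w{e^{-\eta\hat\ell}}\ge\ip w{\hat\ell-\eta\hat\ell^2}.
\]
An update of $u$ can only lower $\eta$, so it does not lower $\Phi$. The last value of $L/\eta$ is $25Z_Bu_B$. Thus, for every outcome,
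\[
\sum\nolimits_{t\in B}\big(\ip w{\hat\ell-\eta\hat\ell^2}-\ip\nu{\hat\ell}\big)\le25Z_Bu_B .
\]
Since $\lambda\le1$, we have $\hat\ell^2\le3\lambda\hat y^2+3\hat h^2+3ag^2/\theta^2$. Applying Lemma~\ref{lem:trim}(c) to the first term and Lemma~\ref{lem:rate} to the third, we obtain $\sum_{t\in B}A_t\le36Z_Bu_B$, where
\[
A_t=\lambda y_I-\ip w{\hat h+\tfrac a\theta g}-3\eta\ip w{\hat h^2}-\ip\nu{\hat\ell}.
\]
The mean $\E_t[\hat h_j+\frac a\theta g_j]$ equals $r_j$ minus a number that does not depend on $j$, and that number cancels in $A_t$. By Lemmas~\ref{lem:trim}(b) and~\ref{lem:forecast},
\[
\E_t[A_t]\ge\ip\nu{r-\lambda y}-\ip wr+\lambda\E_t[y_I]-62\tau .
\]
Lemma~\ref{lem:trim}(a) and $r_J\ge r_I$ give $\ip wr\le\E_t[r_J]+\tau$. Also, $\E_t[y_J]\le\E_t[y_I]+\theta\kappa$ and $\theta\kappa=\tau u$. Hence
\[
\E_t[R_t]\le\E_t[A_t]+63\tau+\tau u .
\]
The block of $q_t$ is determined by the past and $q_t$, so we may take expectations and sum over $t$. Since $\tau N=Z$, each active block is charged at most $(36u_B+63+u_B)Z_B\le100Z_Bu_B$.
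\end{proof}

\begin{pbox}
\begin{lemma}[Overhead]\label{lem:overhead}
Let $H=nV_\Pi-\E\sum_{t\le n}r_{t,J_t}$. If $T\ge\kappa$, then $H\le100X+Y$.
\end{lemma}
\end{pbox}
\begin{proof}
Take distributions that attain $V_\Pi$, and let $\nu$ follow them with probability $\gamma$ and follow the base rule otherwise. Then $\E\ip\nu y\le\gamma\bar z$ and, by Lemma~\ref{lem:rel}, $\E\ip\nu r\ge\gamma V_\Pi$. Let
\[
P_t=r_J+\lambda_t(\gamma z-y_J).
\]
Condition on the past, which fixes $\lambda_t$ and is independent of $q_t$. If $q_t$ is open, then $P_t+R_t=\ip\nu r+\lambda_t(\gamma z-\ip\nu y)$ has mean at least $\gamma V_\Pi$. If it is not, then $y_J=0$ and $\lambda_t>1$, so $P_t$ has mean at least $\gamma\bar z\ge\gamma V_\Pi$. By Lemma~\ref{lem:primal}, $\E\sum_tP_t\ge n\gamma V_\Pi-100X$. Proposition~\ref{prop:budget} now gives
\[
H\le100X+2\alpha T+2\kappa/\alpha=100X+4\sqrt{\kappa T}.\qedhere
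\]
\end{proof}

\subsection{The Regret Bounds The Levels}

Consider the tariff $\mu$ that would be optimal if every query could be priced individually. The algorithm does not know $\mu$, and its own tariff may stay far from it. Yet a policy with small regret must choose prices at which $r_j-\mu y_j$ is close to its maximum. Over those prices, recall is nearly an affine function of cost with slope $\mu$, and the forecast can learn this slope.

\begin{pbox}
\begin{lemma}[Levels]\label{lem:levels}
$\E\sum_BZ_Bu_B^3\le10Y+n\Gamma+H$.
\end{lemma}
\end{pbox}
\begin{proof}
\underline{The per-query tariff.} Define $\widetilde V$ like $V$, with $r$ in place of $\Rec$. By Lemma~\ref{lem:rel}, $\widetilde V\le V+\bar\omega=V_\Pi+\Gamma$. As a function of the bound on $\E[y_J]$, this value is concave and nondecreasing on $[0,\infty)$. A supergradient $\mu\ge0$ at $\bar z>0$ satisfies the duality relation
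\[
\widetilde V=\mu\bar z+\E[M(q)],\qquad M=\max\nolimits_j(r_j-\mu y_j).
\]
Here $M\in[0,1]$, since $y_1=0$. As $\widetilde V\le1\le\bar z$, we get $\mu\le1$. Define the \emph{deficit} $d_j=M-r_j+\mu y_j\ge0$. The budget guarantee of Proposition~\ref{prop:budget} says that $\sum_{t\le n}y_{t,J_t}\le\sum_{t\le n}z_t$. Therefore
\begin{equation}\label{eq:deficit}
\E\sum_{t\le n}d_{t,J_t}\le n\widetilde V-\E\sum_{t\le n}r_{t,J_t}\le n\Gamma+H .
\end{equation}

\underline{A good forecast.} Set $v^*_m=\mu2^m$ if $\mu2^m\le4$, and $v^*_m=0$ otherwise. Then $v^*\in\mathcal V$ and $\|v^*\|_2^2\le32$. Let $e_j=r_j-v^{*\top}x(y_j)-M$, and let $m$ be the scale of $y_j$. If $\mu2^m\le4$, then $e_j=-d_j$ and $d_j\le5$. Otherwise $m\ge3$, so $y_j>2^{m-1}$ and $\mu y_j>2$. In that case $|e_j|=|r_j-M|\le1\le d_j$. In both cases $e_j^2\le\min\{25,5d_j\}$.

Write $f(v')$ for the forecast error of a vector $v'$ on the current query and weights, so that $f=f(v)$. The value $f(v^*)$ is the variance of $e$ under $w$. By Lemma~\ref{lem:trim}(a) and $\theta\le1/2$,
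\begin{equation}\label{eq:fstar}
f(v^*)\le\ip w{e^2}\le25\tau+5\E_t[d_I]\le25\tau+10\E_t[d_J].
\end{equation}

\underline{Learning the forecast.} The function $f(\cdot)$ is convex. Its gradient at $v$ is $-2\sum_jw_jg_jx(y_j)$, which has squared norm at most $4f(v)$. The update of $v$ is a projected gradient step of size $\beta=a/(4u)\le1/4$, so
\begin{align*}
\|v^+-v^*\|^2-\|v-v^*\|^2&\le2\beta\big(f(v^*)-f(v)\big)+4\beta^2f(v)\\
&\le2\beta f(v^*)-\beta f(v).
\end{align*}
Multiply by $4\kappa/\tau\le4Z$, which turns $\beta$ into $a/\theta$, and sum over an active block:
\[
21Z_B(u_B^3-1)=\sum_{t\in B}\frac a\theta f(v)\le128Z_B+2\sum_{t\in B}\frac a\theta f(v^*).
\]
Now sum over the blocks and take expectations. By $\E_t[a/\theta]=1$,~\eqref{eq:fstar} and $d\ge0$,
\[
\E\sum_BZ_Bu_B^3\le\frac{199}{21}\,\E\sum_BZ_B+\frac{20}{21}\,\E\sum_{t\le n}d_{t,J_t}.
\]
The claim follows from~\eqref{eq:Z} and~\eqref{eq:deficit}.
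\end{proof}

\subsection{Proof Of Theorem~\ref{thm:main}}

The budget claim is Proposition~\ref{prop:budget}. If $T<\kappa$, the left side of the bound is at most $T\le\sqrt{\kappa T}$, so assume $T\ge\kappa$. H\"older's inequality,~\eqref{eq:Z}, and Lemmas~\ref{lem:overhead} and~\ref{lem:levels} give
\[
X^3\le Y^2\,\E\sum\nolimits_BZ_Bu_B^3\le Y^2(11Y+100X+T\Gamma).
\]
Write $X/Y=11+\xi$. If $\xi>0$, then
\[
\xi^3\le(11+\xi)^3-100(11+\xi)-11\le T\Gamma/Y .
\]
Thus $X\le11Y+Y^{2/3}(T\Gamma)^{1/3}$ in all cases, and Lemma~\ref{lem:overhead} yields
\[
H\le1101\,Y+100\,Y^{2/3}(T\Gamma)^{1/3}.
\]
Finally, by Lemma~\ref{lem:rel},
\[
nV-\E\sum_{t\le n}\Rec_{J_t}(q_t)\le nV+n\bar\omega-\E\sum_{t\le n}r_{t,J_t}=n\Gamma+H .
\]
Substituting $Y=4\sqrt{\kappa KLT}$ completes the proof.\qed

\section{Lower Bounds}\label{sec:lower}

\head{The Index} let $k=1$ and let $\kappa\ge22$ be an integer. The graph is a path $o_1,\dots,o_\kappa$ in $\mathbb R^3$, entered at $o_1$. For $i<\kappa$ we set $o_i=(\xi_i,0,0)$, where
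\[
(\xi_1,\dots,\xi_5)=(3,6,2,1,0),\quad2>\xi_6>\dots>\xi_{\kappa-1}>1,
\]
and we set $o_\kappa=(0,0,1)$. Scoring a vector spends one unit. At beam width $p$, the walk expands its nearest unexpanded vector as long as that vector is among the $p$ nearest scored so far. So the widths $p_1=1$, $p_2=2$ and $p_3=3$ stop after scoring $o_2$, $o_6$ and $o_\kappa$ on the queries below, and they spend $2$, $6$ and $\kappa$.

Ball $c\in\{1,\dots,K\}$ has share $1/K$ and holds two queries. The \emph{shallow} query $(0,c,-1)$ has nearest neighbor $o_5$ and recalls $(0,1,1)$ at the three prices. The \emph{deep} query $(0,c,1)$ has nearest neighbor $o_\kappa$ and recalls $(0,0,1)$. The distance to $o_1$ identifies the ball. The two queries of a ball have the same record until $o_\kappa$ is scored.

\subsection{The Learning Overhead}

\begin{pbox}
\begin{theorem}[Lower Bound]\label{thm:lower}
Let $K$ be even, $\kappa\ge22$, $T\ge\kappa K$ and $0\le\Delta\le1/16$. Set $b=4$, $\bar c=\kappa$ and $\lammax=1$. For every policy that keeps the budget, there is a query distribution on this index with $\resgap=\Delta$ and $\bar\omega=0$ for which
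\[
\Reg\ge T\Delta+\tfrac1{64}\max\big\{(\kappa K\Delta)^{1/3}T^{2/3},\sqrt{\kappa KT}\big\}-1 .
\]
This remains true if the policy receives up to $\frac12\sqrt{KT/\kappa}$ audited i.i.d.\ training queries for free.
\end{theorem}
\end{pbox}
\begin{proof}
\underline{The distributions.} Let
\[
\varepsilon=\tfrac18\max\big\{(\kappa K\Delta/T)^{1/3},(\kappa K/T)^{1/2}\big\}\le\tfrac18 .
\]
Pair the balls, and let $\sigma\in\{1,2\}^{K/2}$ select one \emph{good} ball in each pair. A query is deep with probability $2\Delta$ in a good ball and $2\Delta+\varepsilon\le1/4$ in a bad one. The residual rate is $2$, which pays for serving half of the queries at $p_2$.

No query gains more than $1/4$ recall per unit of extra spend, and shallow queries at $p_2$ attain this. So $V=1/2$. No ball gains more than $(1-2\Delta)/4$ per unit, and good balls at $p_2$ attain this. So the price menu has $V_\Pi=1/2-\Delta$, and $\resgap=\Delta$.

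If the stream has $D$ deep queries, then $\OPT\ge\lfloor T/2\rfloor-(D-T/2)_+$. Since $\E[D]\le T/4$, we have $(D-T/2)_+\le(D-\E[D])^2/T$, whose mean is at most $1/4$. Hence $\E[\OPT]\ge T/2-1$.

\underline{Mistakes and audits.} Draw $\sigma$ uniformly, and let all expectations include this draw. Let $n_2$ and $n_3$ be the expected numbers of queries served at $p_2$ and at $p_3$. Let $n_{\rm bad}$ be the part of $n_2$ that comes from bad balls. Given $\sigma$, the past and the ball, the price of a query is independent of whether it is deep. So the expected total recall is $(1-2\Delta)n_2-\varepsilon n_{\rm bad}+n_3$. The budget gives
\[
s:=T/2-n_2\ge(\kappa-2)n_3/4 .
\]
A \emph{mistake} is a query of a bad ball served at $p_2$, or a query of a good ball served at another price. The expected number of mistakes is $n_{\rm err}=s+2n_{\rm bad}$. The average regret over $\sigma$ thus satisfies
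\begin{align}
\Reg+1-T\Delta&\ge(1-2\Delta-\tfrac\varepsilon2)s+\tfrac\varepsilon2n_{\rm err}-n_3\notag\\
&\ge\tfrac\varepsilon2n_{\rm err}+\tfrac\kappa8n_3,\label{eq:trade}
\end{align}
where we used $1-2\Delta-\varepsilon/2\ge3/4$ and $\kappa\ge22$. It suffices to show that~\eqref{eq:trade} is at least $\varepsilon T/8$. This is clear if $n_3\ge\varepsilon T/\kappa$, so assume otherwise. The training set has size at most $4\varepsilon T/\kappa$. The expected number $A$ of all audits, training included, is then at most $5\varepsilon T/\kappa$.

\underline{Few audits force mistakes.} We use Assouad's method~\cite{tsybakov}. Fix $\sigma$ and a pair $i$, and let $A_{\sigma,i}$ be the expected number of audits in pair $i$ under $\sigma$. Consider the reference distribution that agrees with $\sigma$ outside pair $i$ and has deep rate $p'=2\Delta+\varepsilon/2$ in both balls of the pair. Only audits in pair $i$ distinguish it from $\sigma$. The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, so each such audit contributes at most
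\[
\chi=\varepsilon^2/(6\Delta+\tfrac32\varepsilon).
\]
By the chain rule and Pinsker's inequality, the two laws of the observed history are within total variation distance $\sqrt{\chi A_{\sigma,i}/2}$.

Condition on $q_t$ lying in a given ball of pair $i$. This event is independent of the earlier history. The reference law does not depend on $\sigma_i$, so under it the probability of a mistake, averaged over $\sigma_i$, is exactly $1/2$. Averaging over $t$, the $K/2$ pairs and $\sigma$, and using concavity of the square root, we get
\[
n_{\rm err}\ge T\big(\tfrac12-\sqrt{\chi A/K}\big).
\]
Either $\varepsilon^3T=\kappa K\Delta/512$ or $\varepsilon^2T=\kappa K/64$. In both cases $K/\chi\ge96\,\varepsilon T/\kappa$. So $\chi A/K\le5/96<1/16$ and $n_{\rm err}\ge T/4$, as required. Some $\sigma$ has at least the average regret.
\end{proof}

These instances also satisfy the feasibility assumption of~\cite{ledger}, with $\bar f=3$ and unit expansion cost. Together, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the minimax regret in the stated range. Over instances with three prices, $\bar\omega=0$, $\resgap\le\Delta$ and at most $K$ balls, it is, up to an additive constant,
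\[
T\Delta+\Theta\big((\kappa K\Delta)^{1/3}T^{2/3}+\sqrt{\kappa KT}\big).
\]
For general menus the powers of $L$ are optimal as well. To see this, merge all balls into one, and take as the menu the $3^K$ rules that read $c$ from the first distance and then stop at a price determined by $c$. The gap is unchanged, and $L=\Theta(K)$ takes the place of $K$.

\subsection{The Miss Rate}

\begin{pbox}
\begin{proposition}[Miss Rate]\label{prop:miss}
For every integer $K\ge2$ and every policy that keeps the budget, there is an instance with $\resgap=0$ and $\bar\omega=1/K$ on which $\Reg\ge(1-\bar\omega)T\bar\omega-\sqrt T-1$.
\end{proposition}
\end{pbox}
\begin{proof}
Use the same index with the prices $p_1$ and $p_2$ only, and let $b=6-4/K$. One uniformly chosen ball has only deep queries, and the others have only shallow ones. No record depends on this choice. The policy upgrades at most $(1-\bar\omega)T$ queries, so its average total recall is at most $(1-\bar\omega)^2T$. The number of shallow queries is binomial with mean $(1-\bar\omega)T$. Hence $\E[\OPT]\ge(1-\bar\omega)T-\sqrt T-1$.
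\end{proof}

So no absolute constant below $1$ can multiply $T\bar\omega$ in Theorem~\ref{thm:main}.

\section{Related Work And Conclusion}\label{sec:related}

\underline{Budgeted And Adaptive Search:} the closest work is \textsc{Ledger}~\cite{ledger}. The problem, the balls, replay audits, the use of a tariff, and the quantities $\resgap$ and $\bar\omega$ all come from it. Its batch method \textsc{AnyLedger} reads the state of a walk, without a regret bound, and this suggested our menus. Learned termination and recall prediction~\cite{laet,qasp} aim at a recall target rather than at a shared budget.
\newline\indent\underline{Learning Under Budgets:} primal-dual methods are standard for online allocation and for bandits with knapsacks~\cite{balseiro,bwk,lagrange}; see also~\cite{han,pacing}. In those models the reward of the chosen action is observed, whereas recall is hidden unless an audit is paid for. Multiplicative tariffs appear in~\cite{bwk}, and Huang and Neely~\cite{huang} keep a constraint on every prefix by reading the tariff off a stored balance.
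\newline\indent\underline{Paid Feedback And Small Losses:} the rate $T^{2/3}$ is typical of paid observations~\cite{seldin}. When actions consume no resource, it is known that easy data need fewer observations. Cesa-Bianchi, Lugosi and Stoltz~\cite{label} prove small-loss bounds for label-efficient prediction, and Mitra and Gopalan~\cite{mitra} prove variation bounds for games with a revealing action. Our overhead has a similar shape. Here, however, neither the missed recall nor its variance need be small when the gap is. The link is Lemma~\ref{lem:levels}, which works through a tariff that the policy never uses. Adapting the learning and exploration rates jointly is in the spirit of Tsuchiya and Ito~\cite{spb}.
\newline\indent\underline{Estimators:} weighting increments by survival probabilities is the randomized truncation of~\cite{rhee}, and correcting a forecast by a weighted residual is doubly robust estimation~\cite{dudik}. The update of $v$ and its analysis follow the Widrow--Hoff bounds of~\cite{clw}. Optimistically biased estimates appear in~\cite{ix}, and truncating unlikely actions is a known route to small-loss bounds~\cite{lykouris,myga}. Lemma~\ref{lem:trim} adapts these two ideas to nested searches, where the cost saved by truncation absorbs the second moment.

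\head{Conclusion And Future Work} the cost of learning to budget an ANN stream is governed by the approximation gap. It moves from $\sqrt T$ to $T^{2/3}$ as the gap grows, and \trim attains the optimal rate throughout without being told the gap. Our results concern rates; we have not optimized the constants or evaluated the policy experimentally. Three questions remain: (a) whether the factor $L=1+\ln G$ is needed for the price menu, (b) what the optimal rate is when the audited training set is larger than Theorem~\ref{thm:lower} allows, and (c) what can be guaranteed under drift.

\begin{thebibliography}{99}
\bibitem{myga} Z. Allen-Zhu, S. Bubeck, and Y. Li. Make the minority great again: First-order regret bound for contextual bandits. \emph{ICML}, 2018.
\bibitem{bwk} A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. \emph{J. ACM} 65(3), 2018.
\bibitem{balseiro} S. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research} 71(1), 2023.
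\bibitem{pacing} M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.
\bibitem{clw} N. Cesa-Bianchi, P. Long, and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Trans. Neural Networks} 7(3), 1996.
\bibitem{plg} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{label} N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. \emph{IEEE Trans. Inf. Theory} 51(6), 2005.
\bibitem{dudik} M. Dud\'ik, J. Langford, and L. Li. Doubly robust policy evaluation and learning. \emph{ICML}, 2011.
\bibitem{qasp} H. Ferhatosmanoglu, K. Kumar, T. Wagner, and A. Warfield. QASP: Query-adaptive robust vector search policy. arXiv:2607.29606, 2026.
\bibitem{han} Y. Han, J. Zeng, Y. Wang, Y. Xiang, and J. Zhang. Optimal contextual bandits with knapsacks under realizability via regression oracles. arXiv:2210.11834, 2022.
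\bibitem{huang} L. Huang and M. Neely. Utility optimal scheduling in energy-harvesting networks. \emph{IEEE/ACM Trans. Networking} 21(4), 2013.
\bibitem{lagrange} N. Immorlica, K. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. \emph{J. ACM} 69(6), 2022.
\bibitem{ix} T. Koc\'ak, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. \emph{NeurIPS}, 2014.
\bibitem{laet} C. Li, M. Zhang, D. Andersen, and Y. He. Improving approximate nearest neighbor search through learned adaptive early termination. \emph{SIGMOD}, 2020.
\bibitem{lykouris} T. Lykouris, K. Sridharan, and \'E. Tardos. Small-loss bounds for online learning with partial information. \emph{COLT}, 2018.
\bibitem{hnsw} Y. Malkov and D. Yashunin. Efficient and robust approximate nearest neighbor search using hierarchical navigable small world graphs. \emph{IEEE TPAMI} 42(4), 2020.
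\bibitem{mitra} S. Mitra and A. Gopalan. On adaptivity in information-constrained online learning. arXiv:1910.08805, 2019.
\bibitem{ledger} R. Mittal, M. Li, N. Koudas, and G. Das. \textsc{Ledger}: Learned budget allocation for approximate nearest neighbor search. arXiv:2611.41192, 2026.
\bibitem{rhee} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research} 63(5), 2015.
\bibitem{seldin} Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. \emph{ICML}, 2014.
\bibitem{spb} T. Tsuchiya and S. Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. arXiv:2405.20028, 2024.
\bibitem{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
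\end{thebibliography}

\end{document}
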